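# Optimal adaptive inspection in assembly trees: a polynomial time algorithm for given stations that miss no defect

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider production systems in which unreliable operations assemble components along trees, and in which machines and quality control stations (QCSs) have finite speeds. A controller decides on-line what to produce, which units to inspect and which units to assemble together. We assume that the stations are already installed, failures are independent with known probabilities, no inspection accepts a defective unit, and buffers are unlimited and free. We compute, exactly and in polynomial time, the largest long run profit per time unit over all adaptive policies, together with a policy that attains it. Shared stations, alternative machines, false rejections, repairs and scrap values are allowed.

For perfect inspection with scrapping, and without capacities or fixed costs, an $O(N^2)$ index algorithm minimizes the cost per good unit on a tree of $N$ operations. With capacities, the static configuration problem that Penn and Raviv solved on a line is NP-hard on a tree. We give a fully polynomial approximation scheme for its cost version.

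*Keywords:* Quality control; Assembly system; Adaptive policy; Polynomial algorithm

## 1. Introduction

Where to inspect in an unreliable multi stage production system is a classical question. For serial lines it was treated by dynamic programming in Lindsay and Bishop [12] and Garey [6], and with imperfect inspection in Eppen and Hurst [5]. A survey appears in [14]. Non-serial systems were studied by Britney [4] and by Gunter and Swanson [8], two papers that we know only at second hand. The question also arises for stacked integrated circuits, where Agrawal and Chakrabarty [1] search an exponential family of test flows, under a richer test model than ours.

Penn and Raviv [16,17] observed that inspection moves the bottleneck of a line, and therefore maximized the profit per time unit. In [17] they found an optimal static configuration of a serial line in $O(N^4)$ time. Raviv [18] treated serial lines with rework, and Yao and Zheng [19] studied sequential inspection of batches under capacity limits. Among the directions left open in [17] are assembly systems, job shops, multistage shops, unreliable QCSs, scrap values, and policies that decide on inspections on-line.

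Assembly brings a difficulty that a line does not have. On a line, the quality of a unit is determined by the place of its last inspection, so there are $O(N^2)$ kinds of units. On a tree, the last inspections form a cut, and there may be exponentially many cuts. The controller must also choose which kinds to put together. General control methods for matching systems, such as [15], work with a list of the kinds, and so do not by themselves give a polynomial algorithm.

Our main result, Theorem 4.5, is that **the optimum over all adaptive policies is the value of a linear program of size $O(n^3)$, and an optimal policy can be constructed in polynomial time.** Here $n$ is the number of job types. The theorem assumes installed stations, independent failures, no holding costs, and inspections that never accept a defective unit. Within these assumptions it covers assembly, shared and alternative machines, false rejections, repairs and scrap values simultaneously. Three further results complete the picture.

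- For perfect inspection with scrapping, the minimum cost per good unit on a tree is found by an index rule in $O(N^2)$ arithmetic operations. Capacities and fixed costs are ignored here (Theorem 3.3).
- The static problem of [17] is NP-hard on trees, even without fixed costs. Thus, on the same instances, the best adaptive policy is easy to find and the best static one is hard. The static cost at a required output rate has a fully polynomial approximation scheme (Theorems 5.1 and 5.2).
- The adaptive problem is NP-hard, even on a line, if the QCSs must be chosen and paid for, or if inspections may err in both directions (Proposition 5.3).

We know of no earlier polynomial algorithm for any of these problems on trees.

Several tools are borrowed. Merging blocks of a tree by a ratio goes back to Horn [9]. Matching components of like quality is the principle of Kremer's O-ring model [11], and the resulting function is an instance of the Lovász extension [13]. Our linear description of that function is a dual counterpart of the quadratic size formulation of single item auctions by Alaei et al. [2]. Executing a fluid solution in pipelined rounds is standard, see [3], and so is the trimming of dynamic programs [10].

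Section 2 describes the model. Sections 3 and 4 solve the cost problem and the adaptive profit problem. Section 5 contains the hardness results and the approximation scheme, and Section 6 lists what remains open.

## 2. Preliminaries and notations

The $N$ operations are the nodes of a forest directed towards its roots. We write $u^+$ for the successor of $u$, and $T_v$ for the set consisting of $v$ and all nodes upstream of it. Operation $v$ consumes one unit of each $u$ with $u^+=v$ and makes one unit of $v$. Leaves draw on unlimited raw material. The new unit is *good* if all its inputs are good and the operation succeeds. Otherwise it is *defective*.

A *QCS network* has three kinds of job types.

1. Each node $v$ has a nonempty set $A_v$ of *processing modes*. Mode $a$ performs operation $v$ and succeeds with probability $p_a\in(0,1]$. Its output is *uncertified*.
2. Each node $v$ has a set $E_v$, possibly empty, of *inspections*. Inspection $e$ takes an uncertified unit of $v$. It rejects a defective unit, and accepts a good one with probability $g_e\in(0,1]$. An accepted unit is *certified*.
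3. A node may have a *repair*, which turns a rejected unit into a good, certified one.

There are $n\ge N$ job types in all. Type $j$ belongs to one station, costs $c_j\ge0$, and has i.i.d. durations with mean $x_j>0$ and finite variance. A station may serve many types. It performs one job at a time, without preemption. All durations, failures and inspection errors are independent, and all data are rational.

A rejected unit cannot be assembled, inspected again or shipped. Any rejected or certified unit of $v$ may be scrapped for $r_S^v\ge0$, and any unit may be thrown away. Shipping a unit of a root $v$ earns $r_G^v\ge0$ if it is good and costs $r_B^v\ge0$ if it is defective. Buffers are unlimited, free and initially empty.

A *policy* decides which jobs to start, on which units, and what to scrap or ship. It may randomize and may use the whole observed history. Failures are observed only through inspections and shipments. Let $\Pi(t)$ be the net profit up to time $t$. The *Adaptive Profit Maximization Problem* is to maximize the long run value of $\Pi(t)/t$.

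A *QCS tree* is the special case that corresponds to [17]. There is one root. Each node has one mode, with data $(p_v,x_v,c_v)$, and one perfect inspection, with data $(x'_v,c'_v)$. Each of these $2N$ job types has its own station. There are no repairs or scrap values.

A *static configuration* $Y$ of a QCS tree installs a QCS at each $v\in Y$, at a cost $f'_v\ge0$ per time unit, and inspects all the units of these nodes. The output of a node is then described by a quadruple $(C,F,q,U)$: its cost per unit, the fixed cost, the probability of being good, and the maximum rate. Before inspection, the quadruple of $v$ is

$$\Big(c_v+\sum_u C_u,\ \ \sum_uF_u,\ \ p_v\prod_u q_u,\ \ \min\{1/x_v,\min_uU_u\}\Big),\tag{1}$$

where $u$ ranges over the nodes with $u^+=v$. If $v\in Y$, it is changed by

$$(C,F,q,U)\mapsto\Big(\frac{C+c'_v}{q},\ F+f'_v,\ 1,\ q\min\{U,1/x'_v\}\Big).\tag{2}$$

In terms of the quadruple of the root, the cost per good unit and the profit at a shipping rate $\lambda\le U$ are

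$$Z(Y)=\frac{C+(1-q)r_B}{q},\qquad P(Y,\lambda)=\lambda q\,(r_G-Z(Y))-F.$$

The *Cost Minimization Problem* is to find $Z^*=\min_Y Z(Y)$. The *Static Profit Maximization Problem* is to maximize $P(Y,\lambda)$. On a path, the latter is the problem of [17].

Finally, a *segment at $v$* is a set $K$ with $v\in K\subseteq T_v$ such that $u^+\in K$ for every $u\in K\setminus\{v\}$. Its boundary is $\partial K=\{u\notin K:u^+\in K\}$. For a set $B$ of nodes of a QCS tree, put $p(B)=\prod_{u\in B}p_u$.

## 3. The cost minimization problem

Consider a QCS tree. Let $z_v$ be the least cost of a certified unit of $v$ over all static configurations. Put

$$b_v=c_v+\sum_{u^+=v}z_u,\qquad s_v=z_v-b_v,\qquad s(B)=\sum_{u\in B}s_u.$$

The nearest QCSs upstream of $v$ form the boundary of a segment $K$. Running $K$ once costs

$$\sum_{u\in K}c_u+\sum_{u\in\partial K}z_u=b_v-s(K\setminus\{v\})\ge0.$$

Therefore

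$$z_v=\min_K\frac{c'_v+b_v-s(K\setminus\{v\})}{p(K)}.\tag{3}$$

This minimum may range over exponentially many segments. We show that $|T_v|$ of them suffice. Define the *index* of a nonempty set by

$$\theta(B)=\frac{s(B)}{1-p(B)}.$$

When $p(B)=1$, the index is $+\infty$ if $s(B)\ge0$ and $-\infty$ otherwise. The algorithm keeps, for every $v$, a list $\mathcal L_v$ of *blocks* that partition $T_v$, in nonincreasing order of index.

**Algorithm 3.1** (*Index Algorithm*).

*Input:* A QCS tree. *Output:* $Z^*$ and a configuration attaining it.

For each $v$, from the leaves to the root:

1. Merge the lists $\mathcal L_u$ with $u^+=v$ into a list $(B_1,\dots,B_k)$ of nonincreasing index, preserving the order within each list. Put $K_i=\{v\}\cup B_1\cup\dots\cup B_i$ for $0\le i\le k$.
2. Compute $z_v$ by taking the minimum in (3) over $K_0,\dots,K_k$ only. Store a minimizer and compute $s_v$.
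3. Take the smallest $i$ such that $i=k$ or $\theta(K_i)>\theta(B_{i+1})$. Set $\mathcal L_v=(K_i,B_{i+1},\dots,B_k)$ and $\theta_v=\theta(K_i)$.

At the root $o$, let $\bar z$ be the minimum of Step 2 with $r_B$ in place of $c'_o$. Return $\min\{z_o,\bar z-r_B\}$, and recover the configuration from the stored minimizers.

By induction, the union of any nonempty initial part of $\mathcal L_v$ is a segment at $v$, and so is each $K_i$.

**Proposition 3.2.** *Replace $c'_v$ in (3) by any nonnegative number. Let $K$ be an inclusion-maximal minimizer, and let $W$ be its numerator. If $u^+\in K$, then $K\cap T_u$ is the union of the blocks of $\mathcal L_u$ whose index is at least $W$.*

**Proof.** We use two exchange facts about a nonempty set $B$.

(a) Suppose that $B\cap K=\emptyset$ and $K\cup B$ is a segment at $v$. Maximality gives $(W-s(B))/p(B)>W$, so $\theta(B)<W$.

(b) Suppose that $B\subseteq K$ and $K\setminus B$ is a segment at $v$. Optimality gives $(W+s(B))p(B)\ge W$. Since $W\ge0$, we get $s(B)\ge W(1-p(B))$, so $\theta(B)\ge W$.

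Now use induction on $|T_u|$. If $u\notin K$, then $K\cap T_u=\emptyset$, and (a) applies to the first block of $\mathcal L_u$. Hence all blocks of $\mathcal L_u$ have index below $W$.

Let $u\in K$, and use the notation of the iteration for $u$. By the induction hypothesis, $K\cap T_u=K_m$, where $m$ is the number of blocks $B_i$ of index at least $W$. Fact (b) gives $\theta(K_m)\ge W$, so Step 3 stops at some $i\le m$. If $i<m$, then $\theta(K_i)>\theta(B_{i+1})\ge W$. In either case, the blocks of $\mathcal L_u$ of index at least $W$ are $K_i,B_{i+1},\dots,B_m$, and their union is $K_m$. □

**Theorem 3.3.** *Algorithm 3.1 solves the Cost Minimization Problem on a QCS tree with $O(N^2)$ arithmetic operations on numbers of polynomial size.*

**Proof.** Apply Proposition 3.2 to the nodes with $u^+=v$. It shows that some $K_i$ minimizes (3), so every $z_v$ is correct by induction. If the root is not inspected, then $Z(Y)=(C+r_B)/q-r_B$. The same proposition shows that the minimum of this expression is $\bar z-r_B$.

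Store $s(B)$ and $p(B)$ with each block. There are fewer than $N$ pairwise merges in total, each taking $O(N)$ operations. Steps 2 and 3 take $O(N)$ operations per node. Each $z_v$ is a sum of at most $2N$ input costs, each divided by a product of distinct $p_u$'s. Hence all numbers have polynomial size. □

The rule has a simple reading. The number $W$ is the money invested in a unit by the end of its inspection at $v$. Walking upstream from $v$, one places the preceding QCS on each branch at the first node $u$ with $\theta_u<W$. The index $\theta_u$ depends only on $T_u$.

## 4. The Adaptive Profit Maximization Problem

With capacities, it matters how inspected and uninspected components are paired.

**Example 4.1.** Two leaves, each with $p=1/2$, $x=1/2$ and $x'=1$, feed a root with $p=x=x'=1$. All costs vanish, $r_G=1$ and $r_B=0$. Inspecting no leaf, one leaf or both leaves gives a static profit of $1/4$, $1/4$ or $1/2$.

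An adaptive controller can supply the root, from each leaf, with certified units at rate $1/2$ and uncertified units at rate $1/2$. Random pairing earns $(3/4)^2=9/16$. Pairing certified with certified earns $1/2+1/8=5/8$.

We now consider a general QCS network. The *record* of a certified unit is empty. The record of the output of mode $a$ consists of $a$ and the records of its inputs. Thus a nonempty record $R$ of a unit of $v$ selects one mode at each node of a segment at $v$. Let $\partial R$ be the boundary of this segment. For the empty record at $v$, put $\partial R=\{v\}$. Write $q(R)=\prod_{a\in R}p_a$.

An *exit* is an inspection or the shipment of a root. Fix an exit $e$ at a node $v$. A *mixture* for $e$ assigns rates $w_R\ge0$ to the records that may enter $e$. Its *marginals* are

$$\lambda=\sum_Rw_R,\qquad y_a=\sum_{R\ni a}w_R,\qquad d_u=\sum_{R:\,u\in\partial R}w_R.$$

They satisfy

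$$\begin{aligned}
d_v+\sum_{a\in A_v}y_a&=\lambda,\qquad\text{with } d_v=0\text{ if } e \text{ is an inspection},\\
d_u+\sum_{a\in A_u}y_a&=\sum_{a\in A_{u^+}}y_a\qquad(u\in T_v\setminus\{v\}).
\end{aligned}\tag{4}$$

The marginals determine costs and station loads. As Example 4.1 shows, they do not determine the rate $\sum_Rw_Rq(R)$ of good units.

For each $u\in T_v$, order its modes $a_1,\dots,a_m$ by nondecreasing success probability, and put $p_{a_{m+1}}=1$. Define

$$\pi_{a_i}=p_{a_i}/p_{a_{i+1}},\qquad \tau_{a_i}=y_{a_1}+\dots+y_{a_i}.$$

Let the $\xi_a$ be independent $0$–$1$ variables with $\Pr(\xi_a=0)=\pi_a$.

**Proposition 4.2.** *For every nonnegative solution of (4), the largest rate of good units among the mixtures with these marginals is*

$$\Phi=\lambda-\mathbb E\max_a\xi_a\tau_a.$$

*It is attained by a mixture of at most $n+1$ records, computable in polynomial time.*

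**Proof.** Let $\hat R$ consist of the modes of $R$ and all later modes of the same nodes. The ratios $\pi_a$ telescope, so

$$q(R)=\Pr(\xi_a=0\text{ for all }a\in\hat R).$$

In any mixture with the given marginals, the records with $a\in\hat R$ have total rate $\tau_a$. Fix $\xi$. The records for which $\hat R$ contains some $a$ with $\xi_a=1$ then have total rate at least $\max_a\xi_a\tau_a$. Taking expectations gives $\sum_Rw_Rq(R)\le\Phi$.

For $\omega\in(0,\lambda]$, let $R(\omega)$ contain $a_i$ exactly when $\tau_{a_{i-1}}<\omega\le\tau_{a_i}$, where $\tau_{a_0}=0$. It contains a mode of $u$ exactly when $\omega\le\sum_{a\in A_u}y_a$. By (4), it is a record that may enter $e$. Give each record the length of the set of $\omega$ that produce it. This mixture has the required marginals and at most $n+1$ records. Moreover $\hat R(\omega)=\{a:\tau_a\ge\omega\}$, so the bound above is an equality for every $\xi$. □

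The function $\Phi$ can have exponentially many linear pieces. It nevertheless has a short description with auxiliary variables. Number the modes of $T_v$ arbitrarily as $1,\dots,k$, and put $\tau_0=0$.

**Proposition 4.3.** *The inequality $\gamma\le\Phi$ holds if and only if there are nonnegative numbers $h_{i,l}$, $0\le l\le i\le k$, such that*

$$\begin{aligned}
h_{k,l}&=\tau_l&&(0\le l\le k),\\
h_{i-1,l}&\ge h_{i,l}&&(0\le l<i\le k),\\
h_{i-1,l}&\ge\pi_ih_{i,l}+(1-\pi_i)h_{i,i}&&(0\le l<i\le k),\\
\gamma&\le\lambda-h_{0,0}.
\end{aligned}\tag{5}$$

**Proof.** For $s\ge0$, put $\Psi_i(s)=\mathbb E\max\{s,\xi_{i+1}\tau_{i+1},\dots,\xi_k\tau_k\}$. This function is nondecreasing. Conditioning on $\xi_i$ therefore gives

$$\Psi_{i-1}(s)=\pi_i\Psi_i(s)+(1-\pi_i)\max\{\Psi_i(s),\Psi_i(\tau_i)\}.$$

Hence $h_{i,l}=\Psi_i(\tau_l)$ satisfies the first three lines of (5). By downward induction on $i$, every solution of these lines has $h_{i,l}\ge\Psi_i(\tau_l)$. The least possible $h_{0,0}$ is thus $\Psi_0(0)=\lambda-\Phi$. □

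We can now write the linear program. All its variables are nonnegative. Each exit $e$ has its own variables $\lambda_e,\gamma_e,y_{e,a},d_{e,u}$ and $h_{e,i,l}$. Each node $u$ has a scrap rate $\sigma_u$ and a repair rate $\rho_u$, with $\rho_u=0$ if it has no repair.

Let $D_u=\sum_ed_{e,u}$ be the demand for certified units of $u$. The rate $\nu_j$ of a job type is $\sum_ey_{e,a}$ for a mode $a$, $\lambda_e$ for an inspection $e$, and $\rho_u$ for the repair at $u$. Writing $e(v)$ for the shipment of a root $v$, we maximize

$$\sum_{\text{roots }v}\big[(r_G^v+r_B^v)\gamma_{e(v)}-r_B^v\lambda_{e(v)}\big]+\sum_ur_S^u\sigma_u-\sum_jc_j\nu_j\tag{6}$$

subject to (4) and (5) for every exit, and to

$$D_u\le\rho_u+\sum_{e\in E_u}g_e\gamma_e,\qquad D_u+\sigma_u\le\sum_{e\in E_u}\lambda_e\qquad\text{for every node }u,\tag{7}$$

$$\sum_{j\text{ at }S}x_j\nu_j\le1\qquad\text{for every station }S.\tag{8}$$

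Zero is feasible, and the constraints bound every rate in (6). So the optimal value $P^*$ is finite and nonnegative.

**Algorithm 4.4** (*Adaptive Profit Maximization Algorithm*).

*Input:* A QCS network. *Output:* $P^*$ and a policy, whose parameter is a nondecreasing sequence $H_1,H_2,\dots$ of positive integers.

1. *Rates.* Solve the linear program. For each exit $e$, compute the mixture $(w_{e,R})$ of Proposition 4.2.
2. *Orders.* A *cohort* of size $H$ has $\lfloor Hw_{e,R}\rfloor$ orders of each kind $(e,R)$. An order takes one certified unit of each $u\in\partial R$ from the cohort's own stock, applies the modes of $R$, and sends the result to $e$. If a needed unit is missing, the order is cancelled and takes nothing. Let $m_u\le HD_u$ be the number of orders that need a certified unit of $u$.
3. *Sequence.* A cohort visits the nodes from the leaves to the roots. At $v$ it carries out the orders of the inspections in $E_v$. It then repairs as many rejected units as it can, up to $\lfloor H\rho_v\rfloor$. It stocks up to $m_v$ certified units and scraps the other inspected units. At a root it then carries out the shipping orders. Units left at the end are thrown away.
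4. *Rounds.* Split this sequence into *tasks*: one for each job type used by each kind of order, and one for each repair. Their number $L$ does not depend on $H$. Cohort $k$ has size $H_k$. Round $k$ performs task $l$ of cohort $k-l+1$, for all $l\le\min\{k,L\}$. Each station works without idling until its tasks are done. The round ends when all tasks are done and at least $H_k$ time units have passed.

**Theorem 4.5.** *For a QCS network as defined in Section 2, the linear program has $O(n^3)$ variables and constraints, and Algorithm 4.4 computes $P^*$ and the description of its policy in polynomial time. Moreover, the following hold almost surely.*

1. *Every policy satisfies $\limsup_{t\to\infty}\Pi(t)/t\le P^*$.*
2. *With $H_k=k$, the policy of Algorithm 4.4 satisfies $\lim_{t\to\infty}\Pi(t)/t=P^*$.*
3. *With $H_k=H$, it never holds more than $O(H)$ units, and $\liminf_{t\to\infty}\Pi(t)/t\ge P^*-O(H^{-1/2})$. These constants depend on the network.*

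**Proof.** There are at most $2n$ exits, and each contributes $O(n^2)$ variables and constraints. All coefficients have polynomial size. The running time follows from the polynomiality of linear programming and from Proposition 4.2.

*The upper bound.* Fix a policy. The success of a processing job affects no observation until a unit containing its output first enters an exit. We may therefore draw its success at that moment. All certified components are good. Hence the successive units of record $R$ that enter $e$ are good independently with probability $q(R)$, whatever the policy does. If $e$ is an inspection, they are accepted independently with probability $g_eq(R)$.

Fix a sample path on which the strong law of large numbers holds for these finitely many sequences, and for the durations of each job type. All job counts up to time $t$ are then $O(t)$. Choose times $t\to\infty$ along which $\Pi(t)/t$ tends to its upper limit and all counts, divided by $t$, converge.

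Let $w_{e,R}$, $\rho_u$ and $\sigma_u$ be the limiting rates of completed exits, repairs and scrappings. Take the marginals of these mixtures and put $\gamma_e=\sum_Rw_{e,R}q(R)$. By Propositions 4.2 and 4.3, constraints (4) and (5) can be satisfied.

A certified unit of $u$ is counted in the boundary of at most one exit, because records are erased at exits. It comes from an acceptance or a repair, which gives the first inequality of (7). An inspected unit of $u$ cannot be both counted in a boundary and scrapped as a unit of $u$. This gives the second.

Likewise, each processing job is counted in the record of at most one exit. So the actual rate of each job type $j$ is at least $\nu_j$. This gives (8), and shows that the actual cost rate is at least $\sum_jc_j\nu_j$. The limit of $\Pi(t)/t$ is therefore at most the value of (6) at a feasible point. Part 1 follows.

*One cohort.* From now on, the constants in $O(\cdot)$ depend only on the network and on the chosen solution. Consider a cohort of size $H$. Draw in advance the durations of all its planned jobs, and whether each order would have a positive outcome. A positive outcome means acceptance for an inspection order, and a good unit for a shipping order.

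Take the number of positive outcomes of each kind of order, and the total planned duration of each task. Let $X$ be one plus the sum of the absolute deviations of these quantities from their means. Since the variances are finite, $\mathbb EX=O(\sqrt H)$.

We claim that at each node $v$, the number of cancelled orders and the shortage of the stock below $m_v$ are $O(X)$. An order is cancelled for lack of $u$ only after other orders have used the whole stock of $u$. So the number of such cancellations is at most the shortage at $u$. By induction from the leaves, $O(X)$ inspection orders at $v$ are cancelled.

Since $\sum_Rw_{e,R}q(R)\ge\gamma_e$, the numbers $I_v$ of inspected units and $G_v$ of accepted units satisfy

$$I_v\ge H\sum_{e\in E_v}\lambda_e-O(X),\qquad G_v\ge H\sum_{e\in E_v}g_e\gamma_e-O(X).$$

The stock of $v$ is $\min\{m_v,\ I_v,\ G_v+\lfloor H\rho_v\rfloor\}$. By (7), this is at least $m_v-O(X)$. If $v$ is a root, it follows that $O(X)$ shipping orders are cancelled. The claim is proved.

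By (7), the cohort scraps at least $I_v-HD_v\ge H\sigma_v-O(X)$ units of $v$. At a root it ships at most $H\lambda_{e(v)}$ units, of which at least $H\gamma_{e(v)}-O(X)$ are good. It performs at most $H\nu_j$ jobs of type $j$. Its profit is therefore at least $HP^*-O(X)$.

*The rounds.* Let $X_i$ belong to cohort $i$. The inputs of every task are available when its round starts. The cohorts active in round $k$ have size at most $H_k$. By (8), the round thus lasts at most $H_k$ plus the sum of the $X_i$ of these cohorts.

Let $t$ lie in round $k$. Then

$$\sum_{i<k}H_i\le t\le\sum_{i\le k}(H_i+LX_i).$$

At most $L$ cohorts are unfinished, and their cash flows are $O(H_k)$. Hence

$$\Pi(t)\ge P^*t-O\Big(H_k+\sum_{i\le k}X_i\Big).\tag{9}$$

If $H_i=i$, then $\sum_i\mathbb EX_i/i^2<\infty$. By Kronecker's lemma, $\sum_{i\le k}X_i=o(k^2)$ almost surely. Now (9) and part 1 give part 2.

If $H_i=H$, the $X_i$ are i.i.d., and the strong law applied to (9) gives the profit bound of part 3. At most $L$ cohorts are present at any time, each with $O(H)$ units. □

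On a QCS tree, the optimum is linked to the index algorithm by prices on station time. For $\mu\ge0$, let $Z^*(\mu)$ be the output of Algorithm 3.1 when the cost of each job type $j$ at station $S$ is raised by $\mu_Sx_j$.

**Proposition 4.6.** *For a QCS tree with $f'=0$,*

$$P^*=\min\Big\{\sum_S\mu_S:\ \mu\ge0,\ Z^*(\mu)\ge r_G\Big\}.$$

*Furthermore, $P^*$ is at most $2N$ times the optimal static profit. The ratio can equal $N$ on a line.*

**Proof.** We first show that some optimal solution is a nonnegative combination of static configurations. This is trivial if the shipping rate $\lambda$ is zero. Otherwise take the mixtures of Algorithm 4.4, and write $w_{u,R}$ for those of the inspection at $u$. Going from the root to the leaves, scale them down until $\sum_Rw_{u,R}q(R)=D_u$. This raises no cost or load.

Draw a shipping record with probabilities proportional to the shipping mixture. Independently, for each $u$ with $D_u>0$, draw $R$ with probability $w_{u,R}q(R)/D_u$. Following boundaries upstream from the shipping record gives a random configuration. Run it at shipping rate $\lambda$, ignoring capacities.

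The demand for certified units of $u$ is independent of the draw at $u$. By induction from the root, its mean is $D_u$, and record $R$ is run at $u$ at mean rate $w_{u,R}$. This gives the required combination. Conversely, every combination that respects (8) yields a feasible solution, by Propositions 4.2 and 4.3.

Let $\ell_S(Y)$ be the time used at $S$ per good unit shipped under $Y$. We have shown that

$$P^*=\max\Big\{\sum_Y\phi_Y(r_G-Z(Y)):\ \phi\ge0,\ \sum_Y\phi_Y\ell_S(Y)\le1\text{ for all }S\Big\}.$$

Its dual is the stated formula. A basic optimal solution uses at most $2N$ configurations, and each is feasible alone at its rate $\phi_Y$. This proves the bound $2N$.

For the last assertion, take a line with $p_1=1/2$, all other $p_v=1$, $x_v=1/N$, $x'_v=1$, zero costs and $r_G=r_B=4$. A unit that is never inspected earns nothing on average. The first QCS of a static configuration limits its profit to $2$. Inspecting each unit once, with the work shared equally among the QCSs, earns $2N$. □

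In Example 4.1, the price $1/4$ on the root machine and the price $3/16$ on each leaf QCS show that $5/8$ is optimal.

## 5. Static configurations and the limits of tractability

The reductions below use the NP-complete problems Partition and Exact Cover by 3-Sets [7]. In Partition we are given positive integers $\alpha_1,\dots,\alpha_m$ with sum $2b$, and we ask whether some subset sums to $b$.

**Theorem 5.1.** *The Static Profit Maximization Problem on QCS trees is NP-hard, even if $f'=0$, $r_B=0$, and only one operation has more than one input.*

**Proof.** Put $\varepsilon=1/(40b^2)$ and $\eta=\varepsilon b$. Leaves $1,\dots,m$ feed a node $v$, which feeds the root $o$. Let

$$p_i=\frac1{1+\varepsilon\alpha_i},\quad c'_i=\frac{p_i\varepsilon\alpha_i}2,\quad p_v=\frac12,\quad x_v=\frac1{2(1+\eta)},\quad p_o=x_o=1,\quad r_G=2.$$

All other costs are zero and all other mean times are $1/3$. Since $2(1+\eta)(1+2\eta)<3$, only the machines at $v$ and $o$ can be bottlenecks.

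If $v\notin Y$, good units are shipped at rate at most $1/2$, so the profit is at most $1$.

Let $v\in Y$. Let $A$ be the sum of the $\alpha_i$ over the uninspected leaves, and $Q$ the product of their factors $1+\varepsilon\alpha_i$. By (1) and (2), the best profit of $Y$ is

$$2\min\{1,(1+\eta)/Q\}-\min\{Q,1+\eta\}\,\varepsilon(2b-A).$$

We have $1+\varepsilon A\le Q\le e^{\varepsilon A}$ and $\varepsilon A\le2\eta$. Hence $1-\varepsilon A\le1/Q\le1-\varepsilon A+4\eta^2$. The first term is therefore within $16\eta^2$ of $2-2\varepsilon\max\{A-b,0\}$. The subtracted term is within $2\eta^2$ of $\varepsilon(2b-A)$.

So the profit is within $18\eta^2<\varepsilon/2$ of $2-\eta-\varepsilon|A-b|$. A profit of at least $2-\eta-\varepsilon/2$ is attainable exactly when some subset has $A=b$. □

The algorithm of [17] rests on a bound on the number of bottleneck rates. A version of that idea survives on trees once the costs are rounded.

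**Theorem 5.2.** *Given a QCS tree and $\delta\in(0,1]$, one can compute a family of configurations, in time polynomial in the input size and $1/\delta$, with the following property. For each configuration with root quadruple $(C,F,q,U)$, the family has a member with*

$$\tilde C\le(1+\delta)C,\qquad \tilde F\le(1+\delta)F,\qquad \tilde q\ge q,\qquad \tilde U\ge U.$$

*Consequently, for any required rate $\phi$ of good units, the static cost $\phi Z(Y)+F$ can be minimized within a factor $1+\delta$, with all capacities respected exactly.*

**Proof.** Evaluate (1) by starting from $(c_v,0,p_v,1/x_v)$ and joining the predecessors of $v$ one at a time. Together with the optional steps (2), this gives fewer than $2N$ steps in all.

Put $\beta=1+\delta/(4N)$. The *cell* of a quadruple is $(\lfloor\log_\beta C\rfloor,\lfloor\log_\beta F\rfloor)$, with a separate symbol for zero. A nonzero $C$ or $F$ lies between the smallest positive input cost and the sum of all costs divided by $\prod_vp_v$. So the number $J$ of cells is polynomial.

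We keep lists of exact quadruples of partial configurations. At a join, combine all pairs. For each cell and each value of $U$, keep one result with the largest $q$. At an inspection step, keep the whole uninspected list. Among its images under (2), which all have $q=1$, keep for each cell one with the largest $U$.

A join creates no new value of $U$. Each retained value is therefore some $1/x_v$, or one of at most $NJ$ values retained at inspection steps. Hence every list has $O(NJ^2)$ members.

Both (1) and (2) preserve the relations $\tilde q\ge q$, $\tilde U\ge U$, $\tilde C\le\kappa C$ and $\tilde F\le\kappa F$, for any $\kappa\ge1$. Each trimming multiplies $\kappa$ by at most $\beta$, and $\beta^{2N}\le1+\delta$. This proves the first assertion.

The second follows because $\phi\le qU$ implies $\phi\le\tilde q\tilde U$, and the cost per good unit rises by at most the factor $1+\delta$. □

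We close by showing that Theorem 4.5 cannot be extended in two natural directions, unless P = NP.

**Proposition 5.3.** *Computing the optimal adaptive profit is NP-hard on a serial line under either of the following changes.*

1. *The QCSs must first be chosen, and each chosen QCS has a fixed cost per time unit.*
2. *Inspections may both reject good units and accept defective ones.*

**Proof.** In both reductions $p_1=1/2$, the other operations never fail, durations are deterministic and all jobs are free.

1. Given an instance of Partition, let $x_i=1/b$, $x'_i=1/\alpha_i$, $f'_i=\alpha_i$ and $r_G=r_B=4$. Suppose the chosen QCSs have total speed $A$. A unit that is never inspected earns $0$ on average. One that is inspected, and shipped if accepted, earns $2$. The largest rate at which distinct units can be inspected is $\min\{b,A\}$. The optimal profit for this choice is thus $2\min\{b,A\}-A$. It is at most $b$, with equality exactly when $A=b$.

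2. Given an instance of Exact Cover by 3-Sets, label its elements by the first primes. Let $M_0$ be the product of all labels, and $\alpha_i$ the product of the labels in the $i$th set. All durations are $1$, $r_G=4M_0$ and $r_B=2M_0^2$. The $i$th QCS accepts a good unit with probability $1/\alpha_i$, and a defective one with probability $1/\alpha_i^2$. Rejected units are discarded.

Suppose a unit undergoes inspections whose $\alpha_i$ have product $M$, and is shipped if it passes them all. Its expected payoff is

$$\frac{2M_0}{M}-\frac{M_0^2}{M^2}=1-\Big(1-\frac{M_0}{M}\Big)^2.$$

A surviving unit has only been accepted, so these plans and discarding exhaust the deterministic strategies for a single unit. Let $V$ be the supremum of their payoffs. Since $M_0$ is squarefree, $V=1$ if there is an exact cover. Otherwise $V\le1-(M_0+1)^{-2}$, even if inspections may be repeated.

An exact cover gives a plan that runs at rate $1$ and earns $1$ per time unit. Conversely, credit each unit in the line with the supremum of its remaining expected payoff, given its own history. Credits are nonnegative and bounded, and different units are independent. So cash plus credits, minus $V$ per unit started, is a supermartingale with bounded increments. There are $O(t)$ events by time $t$, and at most $t+1$ units are started. By the strong law for martingales, no policy earns more than $V$ per time unit. □

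## 6. Discussion

On assembly trees the static problem of [17] becomes hard, while on-line control of given stations that miss no defect can be optimized exactly. An optimal controller assembles components of like quality. It therefore needs at most $n+1$ records at each exit, out of exponentially many, and these can be found by one small linear program.

Theorem 4.5 does not decide which stations to buy. Replacing the right side of (8) by a binary variable, charged in (6), gives a mixed integer program of polynomial size for that decision. Proposition 5.3 shows that the decision is NP-hard, and we do not know how well it can be approximated.

Other questions remain open. We do not know a strongly polynomial algorithm for the adaptive problem. Part 3 of Theorem 4.5 bounds the work in process, but we do not claim that its constants are polynomial, and it gives no optimal policy under holding costs. Finally, our upper bound uses the independence of different units. If failures are correlated over time, an inspection also reveals something about units that were not inspected, and a different argument will be needed.
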